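\documentclass[11pt]{article}
\usepackage[a4paper, margin=27mm]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{fact}{Fact}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sigm}{\mathrm{sigm}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{Polynomial-time conditional inference on typical data in Gaussian-Grassmann factor analysis with few continuous variables}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Arai's factor analysis for mixed continuous and binary variables, predicting unobserved binary variables involves a sum over exponentially many states.
We show that a vanishing proportion of continuous variables can remove this difficulty.
Let $k$ be the number of factors, and let $n$ and $m$ be the numbers of binary and continuous variables per factor, measured by extreme eigenvalues of the normalized loadings.
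For data generated by the model, the conditional distribution can be approximately sampled and evaluated in randomized polynomial time, with high probability, once $m$ exceeds $\min\{(nk)^{1/2},n^{2/3}\}$ by a logarithmic factor.
The loadings and biases are otherwise arbitrary, of polynomial magnitude.
Unless $\mathrm{NP}=\mathrm{RP}$, the exponent $1/2$ cannot be lowered, and the corresponding threshold for worst-case data is $m=n/4$.
The upper and lower exponents match when $k=n^{o(1)}$.
The main tool is a curvature bound that holds at typical points of the latent density of every Ising model.
Under the equal-norm constraint and the same condition on $m$, the conditional distribution can also be learned from complete observations in polynomial time, without computing the partition function.
\end{abstract}

\section{Introduction}

A fitted factor model is used largely through its conditional distributions.
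One observes some variables for an individual, and asks for factor scores or for a prediction of the remaining variables.
For Gaussian variables this is linear algebra.
With binary variables, and with too many factors for quadrature, it becomes a computational problem.

Arai~\cite{Arai2025} recently proposed a factor analysis for mixed continuous and binary variables, building on the Grassmann distribution~\cite{Arai2021}.
Its latent variables can be integrated out in closed form.
All rows of the standardized loading matrix are constrained to have the same norm, with the aim of excluding improper solutions and securing identifiability.
The price, pointed out in Ref.~\cite{Arai2025}, is a sum over all states of the binary variables.
Such a sum normalizes the likelihood, and another appears whenever binary values are missing.
The latent density need not be log-concave.
Indeed, closely related low-rank models develop several modes when fitted to real data~\cite{DiCarlo}.

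These sums are partition functions of Ising models with positive semidefinite interactions.
If the largest eigenvalue of the interaction is below a threshold, equal to $4$ in the $0/1$ coding, then the latent density is log-concave and sampling is efficient~\cite{BB,EKZ}.
Above the threshold the problem is NP-hard in general~\cite{GKK}.
The general algorithms of Refs.~\cite{KLR,KLV} for sampling and learning take time exponential in the number of large eigenvalues, which here can be the number of factors.
See also Ref.~\cite{RV} on the complexity of learning to sample.
Local log-concavity has been proved near the retrieval states of the Hopfield model with random patterns~\cite{BG}, and it has been used as a hypothesis for posterior sampling~\cite{XGP}.
We are not aware of an earlier polynomial-time guarantee for conditional inference above the threshold that covers arbitrary loadings of unbounded rank.

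This paper gives such a guarantee for data drawn from the model, provided that enough continuous variables are observed.
For arbitrary data, one continuous variable is needed for every four binary variables, unless $\mathrm{NP}=\mathrm{RP}$.
For typical data, far fewer are enough.
When the number of factors is subpolynomial, a factor measured by $n$ binary variables needs only $n^{1/2+o(1)}$ continuous variables, and the exponent is optimal under standard complexity assumptions.
For any number of factors, $n^{2/3}$ suffices up to a logarithmic factor.
The norm constraint is what makes these counts meaningful, because it ties the precision of the continuous variables to the strength of the binary interactions.
We also give an estimator that needs neither the partition function nor a search among local maxima.

Section~\ref{sec:results} states the results, Sec.~\ref{sec:examples} illustrates them, and Sec.~\ref{sec:conclusions} lists what remains open.
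The proofs are in the appendices.

\section{Conditional inference for mixed-type variables}\label{sec:results}

\subsection{Summary of the results}

Let $x\in\mathbb{R}^{p_x}$ and $y\in\{0,1\}^q$ be the continuous and binary variables, and let $z\in\mathbb{R}^k$ be the factors.
After fixing the location and scale of $z$, the model of Ref.~\cite{Arai2025} is
\begin{equation}\label{eq:model}
p(x,y,z)\propto \exp\Bigl\{-\tfrac12|z|^2+y^T(b+Gz)\Bigr\}\,\mathcal{N}(x\mid \mu+Wz,\Psi).
\end{equation}
Here $\Psi$ is diagonal and positive, and $G$ has rows $g_1^T,\dots,g_q^T$.
Given $z$, the $y_j$ are independent Bernoulli variables with means $\sigm(b_j+g_j^Tz)$, where $\sigm(t)=1/(1+e^{-t})$.
Put
\[
S=W^T\Psi^{-1}W,\qquad \Sigma_x=\Psi+WW^T,\qquad h=W^T\Psi^{-1}(x-\mu).
\]
Gaussian integration gives
\begin{gather}
p(y)\propto \exp\Bigl\{b^Ty+\tfrac12|G^Ty|^2\Bigr\},\qquad p(x\mid y)=\mathcal{N}(x\mid\mu+WG^Ty,\Sigma_x),\label{eq:marginal}\\
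p(y\mid x)\propto\exp\Bigl\{b^Ty+\tfrac12(h+G^Ty)^T(I+S)^{-1}(h+G^Ty)\Bigr\}.\label{eq:conditional}
\end{gather}
Given $(x,y)$, the factors are normal with mean $(I+S)^{-1}(h+G^Ty)$ and covariance $(I+S)^{-1}$.

The \emph{norm constraint} requires $G=c\hat G$ and $\Psi^{-1/2}W=c\hat W$, where $c>0$ and all rows of $\hat G$ and $\hat W$ are unit vectors.
We define
\begin{equation}\label{eq:nm}
n=\lmax(G^TG)/c^2,\qquad m=\lambda_{\min}(S)/c^2 .
\end{equation}
If the loadings are spread evenly over the latent space, then $n=q/k$ and $m=p_x/k$.
We therefore call $n$ and $m$ the numbers of binary and continuous variables per factor.

Suppose that $x$ and a subvector $y_O$ are observed, and let $y_U$ be the remaining binary variables.
The set $O$ may be empty.
Missing continuous variables are handled by deleting their rows before computing $m$.
We consider two tasks with accuracy $\varepsilon$.
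\begin{itemize}
\item \emph{Sampling}: draw $(z,y_U)$ from a distribution within total variation distance $\varepsilon$ of $p(z,y_U\mid x,y_O)$.
\item \emph{Evaluation}: given any value of $y_U$, return $p(y_U\mid x,y_O)$ within a factor $e^{\pm\varepsilon}$, with probability at least $0.9$.
\end{itemize}
Sampling also yields the factor scores, which are affine in $\E[y_U\mid x,y_O]$.
Polynomial time means polynomial in $p_x$, $q$, $k$, $1/\varepsilon$, $\log(1/\delta)$ for the failure probability $\delta$ below, and the magnitudes of $x$, $\mu$, $W$, $\Psi^{-1}$, $b$ and $G$.
Real numbers are handled with polynomially many digits, and we do not track rounding errors.

\begin{theorem}\label{thm:main}
Consider the model~(\ref{eq:model}) with $|g_j|\le c$ for all $j$, and define $n$ and $m$ by Eq.~(\ref{eq:nm}).
Let $0<\varepsilon,\delta<1$, and put
\[
L=\log\frac{20(q+k)}{\varepsilon\delta},\qquad \nu=\min\{n,c^{-2}\}.
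\]
Assume that
\begin{equation}\label{eq:condition}
m\ \ge\ 500\,\max\Bigl\{L,\ \min\bigl\{(\nu kL)^{1/2},\,(\nu^2L)^{1/3}\bigr\}\Bigr\}.
\end{equation}
Then there is a randomized polynomial-time algorithm with the following property.
For every $O$ and every $y_O$, it performs sampling and evaluation with accuracy $\varepsilon$ for all $x$ outside a set of $p(x\mid y_O)$-probability at most $\delta$.
\end{theorem}

The algorithm restricts $z$ to a convex set defined by linear inequalities and one linear matrix inequality.
The posterior is log-concave on this set, and for typical $x$ the set carries almost all of the posterior mass.
The proof is in Appendix~\ref{app:main}.

\subsection{Curvature of the latent density}

Let $\psi(t)=\log(1+e^t)$ and $D=\psi''$.
The latent density is
\begin{equation}\label{eq:prior}
p(z)\propto\exp\Bigl\{-\tfrac12|z|^2+\sum_{j=1}^q\psi(b_j+g_j^Tz)\Bigr\},
\end{equation}
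and its curvature is given by
\[
-\nabla^2\log p(z)=I-H(z),\qquad H(z)=\sum_{j=1}^q D(b_j+g_j^Tz)\,g_jg_j^T .
\]
The uniform bound $\lmax(H(z))\le c^2n/4$ can be attained, and it may be arbitrarily large.
The next theorem shows that the density avoids the points where this happens.

\begin{theorem}\label{thm:curvature}
Let $z$ have the density~(\ref{eq:prior}), with arbitrary $b$ and with $|g_j|\le c$ for all $j$.
Let $L>0$ and $L'=L+k\log(4+4/c)$.
\begin{itemize}
\item[(a)] With probability at least $1-e^{-L}$,
\[
\lmax(H(z))\le 1+4\max\bigl\{(c^2L')^{1/2},\,c^2L'\bigr\}.
\]
\item[(b)] With probability at least $1-(2q+1)e^{-L}$,
\[
\lmax(H(z))\le 1+60\max\bigl\{(c^2L)^{1/3},\,c^2L\bigr\}.
\]
\end{itemize}
\end{theorem}

Neither bound involves $n$, and the second does not involve $k$.
If $c^2\log q$ is small, the latent density is thus almost log-concave at a typical point, however many modes it has.
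The theorem applies to every Ising model.
Indeed, an interaction matrix with zero diagonal and smallest eigenvalue $-c^2$ equals $GG^T-c^2I$ with $|g_j|=c$, and Eq.~(\ref{eq:prior}) is the corresponding Hubbard--Stratonovich transform.

\subsection{Lower bounds}

If $m\ge n/4$, the posterior of $z$ is log-concave everywhere, and both tasks take polynomial time for every $x$.
This is the argument of Ref.~\cite{BB}, recalled in Appendix~\ref{app:main}.
The following theorem shows that the constant $1/4$ is optimal for arbitrary data, and that the exponent $1/2$ is optimal for typical data.

\begin{theorem}\label{thm:hard}
Fix $0<\alpha<1/4$, and take $\varepsilon=0.1$ and $O=\emptyset$.
Consider norm-constrained models whose parameters are bounded by a polynomial in $q$.
The following statements hold for each of the two tasks.
\begin{itemize}
\item[(a)] Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm performs the task, on a set of $x$ of probability at least $0.9$, in all models with $k\le n^\alpha$ and $m\ge n^{1/2-\alpha}$.
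\item[(b)] Under the randomized exponential time hypothesis, the same conclusion holds for models with $k\le(\log n)^2$ and $m\ge n^{1/2}/(\log n)^{13}$.
\item[(c)] Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm performs the task for every $x$ in all models with $k\le n^\alpha$ and $m\ge(1/4-\alpha)n$.
\end{itemize}
\end{theorem}

Thus no condition of the form $m\ge C(kL)^An^{\theta}$, with constants $C$, $A$ and $\theta<1/2$, can replace Eq.~(\ref{eq:condition}), unless $\mathrm{NP}=\mathrm{RP}$.
The reduction uses Curie--Weiss blocks, as in Ref.~\cite{GKK}, and part~(c) adapts the hardness result of that paper to the norm constraint.
For parts~(a) and~(b), the blocks are placed so close to criticality that the continuous variables reveal almost nothing about them.

\subsection{Estimation without the partition function}

The distribution $p(y)$ does not depend on $W$.
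Its normalizing constant therefore remains hard to approximate, however many continuous variables are present (Appendix~\ref{app:hard}).
The conditional distributions can nevertheless be learned.
The obstacle is that some binary variables may be almost deterministic given $z$, so that their parameters cannot be estimated from a sample of polynomial size.
We show that these variables can be predicted directly from $x$.

\begin{theorem}\label{thm:learn}
Consider a norm-constrained model with known $k<p_x$ and with $m\ge1$.
Suppose that $c$, $1/c$, $|b_j|$, $|\mu_i|$, $\Psi_{ii}$ and $1/\Psi_{ii}$ are at most a known number $B$, and let $0<\delta<1$.
There is an algorithm, using independent complete observations of $(x,y)$, whose sample size and running time are polynomial in $p_x$, $q$, $B$ and $1/\delta$.
With probability at least $1-\delta$ it returns the following.
\begin{itemize}
\item[(a)] A set $F$ of binary variables, and a rule that predicts $y_F$ from $x$ with error probability at most $\delta$.
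\item[(b)] Estimates within $\delta$ of $\Psi$ and, up to a common orthogonal transformation, of $W$ and all $g_j$ with $j\notin F$.
\item[(c)] Provided that Eq.~(\ref{eq:condition}) holds with $\varepsilon=\delta$ and with $5000$ in place of $500$, a polynomial-time sampler for $p(y_U\mid x,y_O)$. For every $O$, its total variation error, averaged over $p(x,y_O)$, is at most $5\delta$.
\end{itemize}
\end{theorem}

The estimator consists of linear programs, a constrained least-squares regression, eigendecompositions and monotone scalar equations.
It is described in Appendix~\ref{app:learn}.

\section{Examples}\label{sec:examples}

\subsection{Evenly spread loadings}

Suppose that $\hat G^T\hat G=(q/k)I$ and $\hat W^T\hat W=(p_x/k)I$, and let $\varepsilon$ and $\delta$ be fixed negative powers of $q$.
For a suitable constant $C$, each row of the following table is sufficient for polynomial-time inference.
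\begin{center}
\begin{tabular}{lll}
\hline
Data & Loading norm & Continuous variables\\
\hline
arbitrary & any & $p_x\ge q/4$\\
typical & any & $p_x\ge Ck(q\log q)^{1/2}$\\
typical & any & $p_x\ge C(kq^2\log q)^{1/3}$\\
typical & $c\ge1$ & $p_x\ge Ck\log q$\\
\hline
\end{tabular}
\end{center}
The last three rows follow from Theorem~\ref{thm:main}, except that the third reduces to the first when $n<L$.
In particular, $p_x=o(q)$ is enough whenever $k=o(q/\log q)$.
For $c=1$ and $p_x$ of order $k\log q$, the interaction in Eq.~(\ref{eq:conditional}) has $k$ eigenvalues of order $q/(k\log q)$, far above the spectral threshold.

\subsection{One nearly critical factor}

The following informal calculation explains the square root.
Take one factor and $n$ identical binary variables, with $c^2=4\beta/n$ and with the bias that makes the model symmetric.
After centering $z$,
\[
\log p(z)=\mathrm{const}+\frac{\beta-1}{2}z^2-\frac{\beta^2}{12n}z^4+\cdots .
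\]
Two modes with an appreciable barrier between them are separated by a distance of order at least $n^{1/4}$.
The continuous variables locate $z$ with an error of order $(c^2m)^{-1/2}$, which is of order $(n/m)^{1/2}$.
They distinguish the closest such modes when $m$ is large compared with $n^{1/2}$.

\subsection{Data from another distribution}

Theorem~\ref{thm:main} uses the distribution of the data only to bound the probability of the exceptional set.
Suppose that the actual distribution of $(x,y_O)$ has Kullback--Leibler divergence $\Delta$ from the model.
By the data processing inequality, the exceptional set then has actual probability at most $(\Delta+\log2)/\log(1/\delta)$.
For a fixed failure probability, misspecification therefore adds only $O(\Delta+1)$ to $L$.

\section{Conclusions}\label{sec:conclusions}

In norm-constrained factor analysis, typical data need far fewer continuous variables than arbitrary data for conditional inference to be tractable.
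With subpolynomially many factors, and under standard complexity assumptions, the two thresholds are $n^{1/2+o(1)}$ and $n/4$ continuous variables per factor.
The difference comes from the curvature of the latent density at typical points.

Several questions remain.
When $k$ is a positive power of $n$, our bounds leave a gap between $n^{1/2}$ and $\min\{(nk)^{1/2},n^{2/3}\}$.
Theorem~\ref{thm:hard} concerns algorithms that receive the parameters and one observation, and does not cover algorithms that also receive training data.
Theorem~\ref{thm:learn} does not assert statistical efficiency, and it does not learn the marginal distribution of $y_F$.
Finally, the constants are large, so the results describe the scaling in large problems and give no guarantee for small datasets.

\appendix

\section{Proof of the curvature bound}\label{app:curvature}

We have $0<D\le1/4$, $D'=(1-2\,\sigm)D$ and $D''=(1-6D)D$.
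Hence
\begin{equation}\label{eq:D}
|D'|\le D,\qquad |D''|\le D,\qquad D(t')\le e^{|t-t'|}D(t).
\end{equation}

\subsection{A fixed direction}

\begin{lemma}\label{lem:direction}
Let $a>0$, $w\in\mathbb{R}^k$ and $|g_j|\le c$, and let $z$ have the density
\[
\pi(z)\propto\exp\Bigl\{-\tfrac a2|z|^2+w^Tz+\sum_j\psi(b_j+g_j^Tz)\Bigr\}.
\]
For every unit vector $u$, every $0<\rho\le1$ and every $L>0$, with probability at least $1-e^{-L}$,
\[
u^TH(z)u\le(1+\rho)\Bigl(a+\frac{c^2L}{6\rho}\Bigr).
\]
\end{lemma}

\begin{proof}
For real $\theta$ and $r$,
\begin{align*}
\psi(\theta+r)+\psi(\theta-r)-2\psi(\theta)
&=\log\bigl(1+4D(\theta)\sinh^2(r/2)\bigr)\\
&\ge 8D(\theta)\log\cosh(r/2)\ \ge\ D(\theta)\,r^2\,(1-r^2/24).
\end{align*}
The first inequality is concavity in $4D(\theta)\in[0,1]$.
The second uses $\log\cosh v\ge v^2/2-v^4/12$.

Choose $t>0$ with $c^2t^2=12\rho$, and apply this bound with $r=t\,g_j^Tu$, so that $r^2/24\le\rho/2$.
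Summing over $j$ gives
\[
\sqrt{\pi(z+tu)\,\pi(z-tu)}\ \ge\ \pi(z)\exp\Bigl\{\frac{t^2}{2}\bigl[(1-\rho/2)\,u^TH(z)u-a\bigr]\Bigr\}.
\]
By the Cauchy--Schwarz inequality, the integral of the left side is at most one.
Markov's inequality then shows that, with probability at least $1-e^{-L}$,
\[
(1-\rho/2)\,u^TH(z)u\le a+\frac{2L}{t^2}=a+\frac{c^2L}{6\rho}.
\]
Finally, $(1-\rho/2)^{-1}\le1+\rho$.
\end{proof}

\subsection{The largest eigenvalue}

\begin{proof}[Proof of Theorem~\ref{thm:curvature}(a)]
Put $\rho=\min\{1,(c^2L')^{1/2}\}$.
Since $L'>1$, we have $\rho\ge\min\{1,c\}$.
The unit sphere has a $\sqrt{\rho/2}$-net with at most $(1+2\sqrt{2/\rho})^k\le(4+4/c)^k$ points.
Since $H(z)$ is positive semidefinite, the net point $u$ closest to a top eigenvector satisfies
\[
u^TH(z)u\ge(1-\rho/4)^2\lmax(H(z))\ge(1-\rho/2)\lmax(H(z)).
\]
Apply Lemma~\ref{lem:direction} at every net point, with $a=1$ and with $L'$ in place of $L$.
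With probability at least $1-e^{-L}$,
\[
\lmax(H(z))\le(1+\rho)^2\Bigl(1+\frac{c^2L'}{6\rho}\Bigr).
\]
If $c^2L'\le1$, the right side is $(1+\rho)^2(1+\rho/6)\le1+4\rho$.
Otherwise it is $4(1+c^2L'/6)\le1+4c^2L'$.
\end{proof}

To remove the dependence on $k$, we choose the direction from a noisy copy of $z$.
Conditioning on such a copy is the basic step of stochastic localization~\cite{Eldan,EM}.

\begin{proof}[Proof of Theorem~\ref{thm:curvature}(b)]
Put $\rho=\min\{1,(c^2L)^{1/3}\}$ and $\tau=8c^2L/\rho^2$.
Let $\tilde z=z+\tau^{-1/2}\xi$, where $\xi$ is an independent standard normal vector.
Let $u$ be a unit top eigenvector of $H(\tilde z)$, chosen as a measurable function of $\tilde z$.

With probability at least $1-2qe^{-L}$, we have $|g_j^T(\tilde z-z)|\le\rho/2$ for all $j$.
In that case Eq.~(\ref{eq:D}) gives $e^{-\rho/2}H(z)\preceq H(\tilde z)\preceq e^{\rho/2}H(z)$, and so
\[
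\lmax(H(z))\le e^{\rho/2}\,u^TH(\tilde z)u\le e^{\rho}\,u^TH(z)u .
\]
Given $\tilde z$, the vector $u$ is fixed, and $z$ has a density of the form in Lemma~\ref{lem:direction} with $a=1+\tau$ and $w=\tau\tilde z$.
Outside a further event of probability $e^{-L}$, therefore,
\[
\lmax(H(z))\le e^\rho(1+\rho)\Bigl(1+\tau+\frac{c^2L}{6\rho}\Bigr)\le(1+5\rho)\Bigl(1+\frac{9c^2L}{\rho^2}\Bigr).
\]
The last expression is at most $1+59\rho$ if $c^2L\le1$, and at most $1+59c^2L$ otherwise.
\end{proof}

\section{Proof of tractability}\label{app:main}

We use the following standard consequence of the ellipsoid method~\cite{GLS} and of the algorithms for log-concave functions~\cite{AK,LV}.

\begin{fact}
Let $K\subset\mathbb{R}^k$ be a convex body with a separation oracle.
Suppose that $K$ lies in a known ball of radius $R$ and contains some ball of radius $r_0$.
Let $V$ be a convex function on $K$, with an evaluation oracle and with oscillation at most $M$.
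In time polynomial in $k$, $M$, $R/r_0$ and $1/\varepsilon$, one can sample from the density proportional to $e^{-V}$ on $K$ within total variation distance $\varepsilon/2$.
In the same time one can estimate $\int_Ke^{-V}$ within a factor $e^{\pm\varepsilon/2}$, with probability at least $0.9$.
\end{fact}

\subsection{Reduction to a convex set}

Given $y_O$, the variables $(x,y_U,z-G_O^Ty_O)$ follow the model~(\ref{eq:model}) with loadings $(W,G_U)$ and with
\begin{equation}\label{eq:shift}
\mu+WG_O^Ty_O,\qquad b_U+G_UG_O^Ty_O
\end{equation}
in place of $\mu$ and $b$.
Deleting rows of $G$ does not increase $q$ or $n$, so Eq.~(\ref{eq:condition}) is preserved.
We may thus assume that $O=\emptyset$.

The posterior of $z$ is proportional to $e^{-V}$, where
\[
V(z)=\tfrac12z^T(I+S)z-h^Tz-\sum_j\psi(b_j+g_j^Tz),\qquad \nabla^2V=I+S-H.
\]
It suffices to construct a closed convex set $K$, with a separation oracle and within a polynomial distance of the origin, such that
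\begin{equation}\label{eq:goal}
V\text{ is convex on }K,\qquad \Pr(z\in K\mid x)\ge1-\varepsilon/4 .
\end{equation}

Indeed, the posterior is a mixture of normal distributions with covariance $(I+S)^{-1}$.
Its projection on any unit vector has density at most $\{(1+\|S\|)/2\pi\}^{1/2}$.
So $K$ has width at least $(1+\|S\|)^{-1/2}$ in every direction.
By John's theorem it contains a ball of radius $(1+\|S\|)^{-1/2}/(2k)$.
The oscillation of $V$ on $K$ is polynomially bounded, and the Fact applies.

For sampling, draw $z$ on $K$ and then draw the $y_j$ independently given $z$.
For evaluation, use
\[
p(y\mid x)=\frac{\int\exp\{-\frac12z^T(I+S)z+h^Tz+y^T(b+Gz)\}\,dz}{\int e^{-V(z)}\,dz}.
\]
The numerator is a Gaussian integral.
Restricting the denominator to $K$ multiplies it by a number in $[1-\varepsilon/4,1]$.
Both tasks are thus performed with accuracy $\varepsilon$.
When Eq.~(\ref{eq:goal}) fails, the algorithm is stopped at its time bound.

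If $c^2n\le2$ or $m\ge n/4$, then $V$ is convex everywhere, because $H\preceq(c^2n/4)I$.
The components of the posterior mixture have polynomially bounded means and covariance at most $I$.
A ball of polynomial radius therefore satisfies Eq.~(\ref{eq:goal}) for every $x$.

\subsection{Construction of the set}

Assume now that $c^2n>2$.
Then $\nu=c^{-2}\le q$.
Put $s=c^2m$ and $r=(2L/m)^{1/2}$.
We first check three consequences of Eq.~(\ref{eq:condition}):
\begin{equation}\label{eq:three}
r\le\tfrac12,\qquad 3r^2\le\frac s4,\qquad \Pr\Bigl(\lmax(H(z))>1+\frac s8\Bigr)\le(2q+1)e^{-L}.
\end{equation}
The first follows from $m\ge500L$.
The second is equivalent to $m^2\ge24\nu L$.
It holds because $(\nu L)^{1/2}$ is at most $(\nu kL)^{1/2}$, and also at most $\max\{L,(\nu^2L)^{1/3}\}$.

For the third, suppose first that the minimum in Eq.~(\ref{eq:condition}) is $(\nu^2L)^{1/3}$.
Then $s\ge500\max\{c^2L,(c^2L)^{1/3}\}$, and Theorem~\ref{thm:curvature}(b) applies.
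Otherwise $k^3L\le\nu$, so that $c^2kL\le1$, and $s\ge500(c^2kL)^{1/2}$.
Since $\log(4+4/c)\le\log(8\sqrt q)\le L$, we have $L'\le2kL$.
Theorem~\ref{thm:curvature}(a) then gives the bound $1+8(c^2kL)^{1/2}\le1+s/8$.

Let $\hat z=S^{-1}h$ be the weighted least-squares estimate of $z$.
Under the model, $\hat z-z$ is independent of $(z,y)$ and has the distribution $\mathcal{N}(0,S^{-1})$.
Put $\hat t_j=b_j+g_j^T\hat z$, and let
\[
H_1(z)=\sum_j\bigl[D(\hat t_j)+D'(\hat t_j)\,g_j^T(z-\hat z)\bigr]g_jg_j^T
\]
be the linearization of $H$ at $\hat z$.
Define
\begin{align*}
K_0&=\bigl\{z:\ |g_j^T(z-\hat z)|\le r\text{ for all }j,\ \ \|z-\hat z\|_\infty\le r/c\bigr\},\\
K&=\bigl\{z\in K_0:\ H_1(z)\preceq(1+r^2)(1+s/8)I\bigr\}.
\end{align*}
Because $H_1$ is affine, $K$ is convex, and an eigenvector computation supplies a separation oracle.
It lies within a polynomial distance of the origin, because $1/c\le\sqrt q$ and $S\succeq q^{-1}I$.

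If $|t-\hat t|\le r\le1/2$, Taylor's theorem and Eq.~(\ref{eq:D}) give
\[
|D(t)-D(\hat t)-D'(\hat t)(t-\hat t)|\le\tfrac12r^2e^rD(t)\le r^2D(t).
\]
Consequently
\begin{equation}\label{eq:sandwich}
(1-r^2)H(z)\preceq H_1(z)\preceq(1+r^2)H(z)\qquad(z\in K_0).
\end{equation}
For $z\in K$, Eqs.~(\ref{eq:three}) and~(\ref{eq:sandwich}) yield
\[
\lmax(H(z))\le\frac{1+r^2}{1-r^2}\Bigl(1+\frac s8\Bigr)\le(1+3r^2)\Bigl(1+\frac s8\Bigr)\le1+\frac s2 .
\]
Thus $\nabla^2V\succeq(s/2)I$ on $K$, for every $x$.

It remains to bound the mass outside $K$.
Draw $(x,z)$ from the model.
Each $g_j^T(\hat z-z)$ has variance at most $1/m$, and each coordinate of $\hat z-z$ has variance at most $1/s$.
Hence $\Pr(z\notin K_0)\le2(q+k)e^{-L}$.
If $z\in K_0$ and $\lmax(H(z))\le1+s/8$, then $z\in K$ by Eq.~(\ref{eq:sandwich}).
Therefore
\[
\E\bigl[\Pr(z\notin K\mid x)\bigr]\le5(q+k)e^{-L}=\varepsilon\delta/4 .
\]
By Markov's inequality, Eq.~(\ref{eq:goal}) holds outside a set of $x$ of probability at most $\delta$.
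This proves Theorem~\ref{thm:main}.\qed

\section{Proof of the lower bounds}\label{app:hard}

\subsection{A model that encodes a maximum cut}

Take a graph with $k$ vertices, edge set $\Gamma$ and adjacency matrix $\mathsf{A}$.
For $\omega\in\{-1,1\}^k$ put $\mathcal{E}(\omega)=\sum_{\{i,l\}\in\Gamma}\omega_i\omega_l$.
All values of $\mathcal{E}$ have the parity of $|\Gamma|$.
The minimizers are the maximum cuts, and computing the minimum $\mathcal{E}^*$ is NP-hard.
We may assume that $k$ is large, and limits below refer to $k\to\infty$.

Let $d$ be an even integer with $k^{12}\le d\le e^k$.
Choose a multiple $a$ of $2/d$ in the interval $[k^2d^{-1/4},2k^2d^{-1/4}]$, and put
\[
\beta=\frac{\operatorname{artanh}a}{a},\qquad
\kappa=\frac{a^2}{24\beta k^3},\qquad
Q=I-\kappa\mathsf{A},\qquad
\gamma=\frac{4\beta}{d},\qquad
T=\frac{da^4}{24k^3}.
\]
Then $a\le2/k$, $\beta\to1$, $\|Q-I\|\to0$ and $T\ge k^5/24$.

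Use $q=kd$ binary variables, divided into $k$ blocks of size $d$.
Let every row of $\hat G$ in block $i$ equal the $i$th row of $Q^{1/2}$.
These rows are unit vectors, and $\hat G^T\hat G=dQ$.
So $d\le n\le(1+o(1))d$.
Let $v_i$ be the average of $2y_j-1$ over block $i$, and define
\[
\pi^*(y)=\frac1Z\exp\Bigl\{\frac\gamma2\bigl|\hat G^T(y-\tfrac12\one)\bigr|^2\Bigr\}
=\frac1Z\exp\Bigl\{\frac{\beta d}{2}\,v^TQv\Bigr\}.
\]
If $y^0$ is a configuration with $v=0$, then $\pi^*(y^0)=1/Z$.

\begin{lemma}\label{lem:cut}
With $\pi^*$-probability $1-o(1)$, the signs of $v$ form a maximum cut and $|v|^2\le4ka^2$.
Moreover, an estimate of $Z$ within a factor of two determines $\mathcal{E}^*$.
\end{lemma}

\begin{proof}
Let
\[
J(t)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t)=\sum_{l\ge1}\frac{t^{2l}}{2l(2l-1)} .
\]
The number of configurations of one block with average $t$ lies between $2^de^{-dJ(t)}/(d+1)$ and $2^de^{-dJ(t)}$.
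Put $\phi(t)=J(t)-\beta t^2/2$.
As a function of $t^2$, it has second derivative at least $1/6$ and is stationary at $a^2$.
Hence
\[
\phi(t)-\phi(a)\ge(t^2-a^2)^2/12\ge a^2(|t|-a)^2/12 .
\]
The contribution of a given $v$ to $Z$ lies between $(d+1)^{-k}Z_0e^{-\Phi(v)}$ and $Z_0e^{-\Phi(v)}$, where $Z_0=2^{kd}e^{-kd\phi(a)}$ and
\[
\Phi(v)=d\sum_i\bigl(\phi(v_i)-\phi(a)\bigr)+d\beta\kappa\sum_{\{i,l\}\in\Gamma}v_iv_l .
\]

Write $v_i=a\omega_i(1+\zeta_i)$ with $\omega_i=\pm1$ and $\zeta_i\ge-1$.
The first term of $\Phi$ is at least $2Tk^3|\zeta|^2$.
For the second, note that $d\beta\kappa a^2=T$ and
\[
\sum_{\{i,l\}\in\Gamma}|\zeta_i+\zeta_l+\zeta_i\zeta_l|\le k^{3/2}|\zeta|+\tfrac k2|\zeta|^2\le1+k^3|\zeta|^2 .
\]
It follows that
\[
\Phi(v)\ge T\bigl(\mathcal{E}(\omega)-1+k^3|\zeta|^2\bigr),\qquad \Phi(a\omega)=T\mathcal{E}(\omega).
\]
If $\omega$ is not a minimizer, or if $|\zeta|>1$, then $\Phi(v)\ge T(\mathcal{E}^*+1)$.
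There are $(d+1)^k$ values of $v$, so these cases have total probability at most $(d+1)^{2k}e^{-T}=o(1)$.
This proves the first assertion.

The same bounds give
\[
-k\log(d+1)\le\log(Z/Z_0)+T\mathcal{E}^*\le T+k\log(d+1).
\]
This interval has length $(1+o(1))T$, while the possible values of $T\mathcal{E}^*$ are $2T$ apart.
The second assertion follows.
\end{proof}

In both reductions below we take $\Psi=I$ and $b=-\frac\gamma2\hat G\hat G^T\one$, and we let $\hat W$ consist of $m$ stacked copies of the $k\times k$ identity matrix.
The norm constraint then holds, and $S=c^2mI$.

\subsection{Typical data}

Take $c^2=\gamma$, $\mu=-\frac12WG^T\one$ and $m=\lfloor d^{1/2}/k^6\rfloor$.
By Eq.~(\ref{eq:marginal}), $p(y)=\pi^*(y)$.
This identity holds for every $m$, so Lemma~\ref{lem:cut} also shows that continuous variables do not help in approximating the normalizing constant of $p(y)$.

Let $p_0=\mathcal{N}(0,\Sigma_x)$.
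Since $\Sigma_x\succeq I$, the Kullback--Leibler divergence of $p(x\mid y)$ from $p_0$ is at most
\[
\tfrac12\bigl|WG^T(y-\tfrac12\one)\bigr|^2=2\beta^2m\,v^TQv .
\]
On the event in Lemma~\ref{lem:cut}, this is $O(mk^5d^{-1/2})=O(1/k)$.
By Pinsker's inequality and averaging over $y$, the total variation distance between $p(x)$ and $p_0$ is $o(1)$.
The reduction can therefore generate its input $x$ from $p_0$, without knowing a maximum cut.

Suppose that a sampler as in part~(a) exists.
On an input drawn from $p(x)$, its output $y$ is within total variation distance $0.2$ of $\pi^*$.
On an input drawn from $p_0$, it thus yields a maximum cut with probability at least $0.8-o(1)$.

Suppose instead that an evaluator exists.
Since $p(x\mid y^0)=p_0(x)$,
\[
p(y^0\mid x)=\frac1Z\,\frac{p_0(x)}{p(x)} .
\]
The last ratio tends to one in probability.
So the evaluator determines $Z$ within a factor of two, and hence $\mathcal{E}^*$, with probability at least $0.8-o(1)$.

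In either case the maximum cut problem is solved with bounded error in time polynomial in $d$.
For part~(a), take $d=2k^A$ with an integer $A\ge7/\alpha$.
Then $k\le n^\alpha$ and $m\ge n^{1/2-\alpha}$ for large $k$.
We obtain $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.

For part~(b), take $d=2\lceil e^{\sqrt k}\rceil$.
Then $k\le(\log n)^2$ and $m\ge n^{1/2}/(\log n)^{13}$ for large $k$, and the running time is $2^{O(\sqrt k)}$.
The randomized exponential time hypothesis excludes time $2^{o(k)}$ for maximum cut, by the sparsification lemma~\cite{IPZ} and the standard linear-size reductions.

\subsection{Arbitrary data}

Take $d$ as for part~(a), and let $m=\lceil(1/4-\alpha)n\rceil$.
Then $\gamma m\to1-4\alpha$, so we may set $c^2=\gamma/(1-\gamma m)$.
This gives $G(I+S)^{-1}G^T=\gamma\hat G\hat G^T$.
With $\mu=0$, Eq.~(\ref{eq:conditional}) shows that $p(y\mid x=0)=\pi^*(y)$.
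By Lemma~\ref{lem:cut}, either task at $x=0$ solves the maximum cut problem.
This proves part~(c), and with it Theorem~\ref{thm:hard}.\qed

\section{Proof of the estimation theorem}\label{app:learn}

We use three independent samples, of sizes $N_0$, $N$ and $N$.
Write $d_j=\E[D(b_j+g_j^Tz)]=\E[\Var(y_j\mid z)]$.

\subsection{Almost deterministic variables}

Put $j$ in $F$ if, in the first sample, the values of $y_j$ agree with the indicator of a halfspace in $x$.
Linear programming decides this and finds such a halfspace, which is our prediction rule for $y_j$.
By the Vapnik--Chervonenkis bound~\cite{BEHW}, a polynomial $N_0$ ensures the following with probability at least $1-\delta/4$: for every $j$, each halfspace consistent with the sample has error probability at most $\delta/q$.
This gives part~(a).

We next show that all variables with very small $d_j$ are put in $F$.
Let $t_j=b_j+g_j^Tz$ and $\hat t_j=b_j+g_j^TS^{-1}h$.
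The set $\{\hat t_j>0\}$ is a halfspace in $x$.
The difference $\hat t_j-t_j$ is centered normal with variance at most $1/m\le1$, independently of $(z,y)$.
The error probability of this halfspace is therefore at most
\[
\E\bigl[e^{-(y_j-1/2)\hat t_j}\bigr]\le e^{1/8}\,\E\bigl[2\sqrt{D(t_j)}\bigr]\le3\sqrt{d_j}.
\]
Let $A$ be the complement of $F$, and put $\tau=\{\delta/(12qN_0)\}^2$.
A union bound shows that, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:active}
d_j\ge\tau\qquad(j\in A).
\end{equation}
We fix a first sample with both properties.

Below, an error is called \emph{small} if it is at most $N^{-1/4}$ times a polynomial in $p_x$, $q$, $B$ and $1/\delta$.
Note that $1/\tau$ is such a polynomial.
Each of the two remaining samples is allowed a failure probability of $\delta/4$.

\subsection{Loadings and unique variances}

As in any location model~\cite{OT}, we regress $x$ on $y$.
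By Eq.~(\ref{eq:marginal}), the regression function is $f(y)=\mu+WG^Ty$, and the residual covariance is $\Sigma_x$.
The coefficients of $f$ have a known polynomial bound.
Let $f'$ minimize the empirical squared error in the second sample among affine maps that obey this bound.

By Chebyshev's inequality, all empirical first and second moments of $(x,y)$ are accurate to a polynomial times $N^{-1/2}$.
The same holds for the squared error, uniformly over the admissible maps.
Hence $(\E|f'(y)-f(y)|^2)^{1/2}$ is small, and the empirical second moment of the residuals estimates $\Sigma_x$ with small error.
For any affine function $w_0+w^Ty$, conditional independence and Eq.~(\ref{eq:active}) give
\[
\E\bigl[(w_0+w^Ty)^2\bigr]\ge\E\bigl[\Var(w^Ty\mid z)\bigr]=\sum_jw_j^2d_j\ge\tau|w_A|^2 .
\]
Applying this to each coordinate of $f'-f$ shows that the coefficients $Wg_j$, $j\in A$, are estimated with small error.

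We separate $\Psi$ from $WW^T$ by the smallest-eigenvalue argument of Ref.~\cite{Arai2025}.
Under the norm constraint, $\mathrm{diag}(\Sigma_x)=(1+c^2)\Psi$, and the correlation matrix of $\Sigma_x$ is $(I+c^2\hat W\hat W^T)/(1+c^2)$.
Since $p_x>k$, its smallest eigenvalue is $1/(1+c^2)$.
By Weyl's inequality we obtain $c$, $\Psi$ and $WW^T$ with small errors.

Let $W'W'^T$ be a positive semidefinite matrix of rank at most $k$ that is nearest, in Frobenius norm, to the estimate of $WW^T$.
This at most doubles the error.
By Lemma~5.4 of Ref.~\cite{Tu},
\[
\min_{R^TR=I}\|W'-WR\|_F^2\le\frac{\|W'W'^T-WW^T\|_F^2}{2(\sqrt2-1)\,\lambda_{\min}(W^TW)} .
\]
Here $\lambda_{\min}(W^TW)\ge c^2m/B\ge B^{-3}$.
After rotating the true factors, $W$ is thus estimated with small error.
So are $S$, the left inverse $W^+=S^{-1}W^T\Psi^{-1}$, and $g_j=W^+(Wg_j)$ for $j\in A$.
A polynomial $N$ gives part~(b).

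\subsection{Biases and the sampler}

By Eq.~(\ref{eq:conditional}), the log-odds of $y_j$, given $x$ and the other binary variables $y_{-j}$, equal $\tilde b_j+o_j$, where
\[
\tilde b_j=b_j-g_j^TW^+\mu,\qquad
o_j=g_j^T(I+S)^{-1}\bigl\{W^T\Psi^{-1}x+W^+f(y)+(\tfrac12-y_j)g_j\bigr\}.
\]
For $j\in A$, substituting the estimates gives a function $o_j'$ with small root mean square error.
Estimate $\tilde b_j$ by the number $t$ for which $\sigm(t+o_j')$ and $y_j$ have equal averages in the third sample.

The increasing function $t\mapsto\E[\sigm(t+o_j)-y_j]$ vanishes at $\tilde b_j$.
Its derivative there is $\E[\Var(y_j\mid x,y_{-j})]\ge d_j\ge\tau$.
By Eq.~(\ref{eq:D}), the derivative is at least $\tau/e$ for $|t-\tilde b_j|\le1$.
At two fixed points $\tilde b_j\pm\zeta$, the empirical version with $o_j'$ differs from this function by a small amount.
Choose $\zeta$ to be $3/\tau$ times the bound on that amount, with $N$ large enough that $\zeta\le1$.
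The empirical version then changes sign between the two points, so its root has small error.

By Eq.~(\ref{eq:shift}), the distribution of $(x,y_A)$ given $y_F$ is a model with parameters $(\mu^F,\Psi,W,b^F,G_A)$, where
\[
\mu^F=f(y_F,0)=f(y)-WG_A^Ty_A,\qquad b^F=\tilde b_A+G_AW^+\mu^F .
\]
Replace every quantity by its estimate, using $f'(y_F,0)$ for $\mu^F$.
The errors in $\mu^F$ and $b^F$ are small in root mean square over $y_F$.

Let $P'$ be the distribution that draws $y_F$ from its true marginal and then $(x,y_A)$ from this fitted model.
In Eq.~(\ref{eq:marginal}), the log-weights, the means and the covariance change by at most a polynomial times the parameter error.
Also $\Sigma_x\succeq I/B$.
Hence the total variation distance between $P'$ and $p(x,y)$ is small.
We choose a polynomial $N$ that makes it at most $\delta$.

From the estimate of $c$ we obtain a number in $[c,2c]$ that bounds the fitted row norms.
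With this number in Eq.~(\ref{eq:nm}), and for large enough polynomial $N$, the fitted model has $m$ reduced by a factor of at most five and $\nu$ increased by a factor of at most two.
Under the assumption of part~(c), it therefore satisfies Eq.~(\ref{eq:condition}).

The sampler predicts the unobserved part of $y_F$ from $x$, and then applies Theorem~\ref{thm:main} to the fitted model.
If the input came from $P'$ and $y_F$ were known, the joint distribution of input and output would be within $2\delta$ of $P'$.
Drawing the input from the true model, comparing with the true model, and predicting $y_F$ each add at most $\delta$.
The resulting distance, at most $5\delta$, equals the average conditional error in part~(c).
This proves Theorem~\ref{thm:learn}.\qed

\begin{thebibliography}{99}
\bibitem{Arai2025} T. Arai. Identifiable factor analysis for mixed continuous and binary variables based on the Gaussian-Grassmann distribution. arXiv:2512.10804, 2025.
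\bibitem{Arai2021} T. Arai. Multivariate binary probability distribution in the Grassmann formalism. \emph{Phys. Rev. E}, 103:062104, 2021.
\bibitem{DiCarlo} L. Di Carlo, F. Mignacco, C. W. Lynn, and W. Bialek. Extended mean-field theories for networks of real neurons. arXiv:2504.15197, 2025.
\bibitem{BB} R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.}, 276, 2019.
\bibitem{EKZ} R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields}, 182, 2022.
\bibitem{GKK} A. Galanis, A. Kalavasis, and A. V. Kandiros. On sampling from Ising models with spectral constraints. In \emph{APPROX/RANDOM}, 2024.
\bibitem{KLR} F. Koehler, H. Lee, and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. In \emph{COLT}, 2022.
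\bibitem{KLV} F. Koehler, H. Lee, and T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117, 2024.
\bibitem{RV} A. Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.
\bibitem{BG} A. Bovier and V. Gayrard. The retrieval phase of the Hopfield model: a rigorous analysis of the overlap distribution. \emph{Probab. Theory Related Fields}, 107, 1997.
\bibitem{XGP} Z. Xun, S. Gupta, and E. Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. In \emph{NeurIPS}, 2025.
\bibitem{Eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.
\bibitem{EM} A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory}, 68, 2022.
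\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{AK} D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. In \emph{STOC}, 1991.
\bibitem{LV} L. Lov\'asz and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In \emph{FOCS}, 2006.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.}, 63, 2001.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36, 1989.
\bibitem{OT} I. Olkin and R. F. Tate. Multivariate correlation models with mixed discrete and continuous variables. \emph{Ann. Math. Statist.}, 32, 1961.
\bibitem{Tu} S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, and B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. In \emph{ICML}, 2016.
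\end{thebibliography}

\end{document}
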